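# Nearly sharp uniform rates for two intrinsic data depths of Hermitian positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic distance depth and the intrinsic spatial depth order $d\times d$ Hermitian positive definite matrices through the affine-invariant metric. We determine, up to a factor $d^{o(1)}$, the minimax error of estimating them from $n$ independent observations, uniformly over the matrix being ranked. For the intrinsic spatial depth, the error is $\min(1,d/\sqrt n)$. For the logarithm of the geodesic distance depth, with data in a geodesic ball of radius $R\ge16\log d$, it is $R\min(1,\sqrt{d\min(d,R^2)/n})$. Under the Log-Euclidean metric, the latter error is at most $9R/\sqrt n$ in every dimension. The lower bounds come from a code built from differential operators. For infinitely many $r$, it stores $r^2$ bits in one matrix of order $r^{1+o(1)}$, so that each bit times the $r\times r$ identity is a compression of that matrix. As an application, we construct a distribution for which every sample of size up to $d^{2-o(1)}$ reverses the geodesic distance depth ordering of some pair of matrices by a wide margin.

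## 1 Introduction

When each subject, trial or location in a study contributes a covariance matrix, the observations are Hermitian positive definite (HPD) matrices. A data depth ranks such matrices from central to outlying. Depth regions involve the depth of all candidate matrices at once, so their reliability depends on the uniform error of the sample depth. This paper asks how that error grows with the order $d$ of the matrices.

Chau, Ombao and von Sachs (2017) introduced three depths for HPD matrices under the affine-invariant metric. Their intrinsic zonoid depth requires $n>d^2$ observations. Their geodesic distance depth and intrinsic spatial depth can be computed for any $n$, which makes them the natural choices for large matrices. For the geodesic distance depth, they prove uniform convergence without a rate (property P.6, Theorem 3.7) and use it to justify bootstrap confidence regions.

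There are reasons to expect a rate free of $d$. At a fixed matrix, both depths are functions of a sample average and have a dimension-free error. In flat space this persists uniformly: see Gnettner, Yeon and Kokoszka (2026) for the spatial depth, and Proposition 3.4 below for mean distances. For other depths on a fixed non-Euclidean space, Virta (2023) proves pointwise root-$n$ consistency of a metric spatial depth, and Jiang, Chang and Mostajeran (2026) prove uniform consistency of a horospherical depth. We know of no earlier work that determines the dependence on $d$ for the two depths considered here.

Our main contribution is a lower bound for all estimators, together with an upper bound for the sample depths that matches it up to $d^{o(1)}$. The effective dimension is $d^2$ for the intrinsic spatial depth. It is $d\min(d,R^2)$ for the logarithm of the geodesic distance depth, when the data lie in a ball of radius $R\ge16\log d$. In the worst case, the threshold $d^2$ therefore reappears for the two depths that seemed to avoid it.

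The lower bound uses a matrix analogue of the locally decodable Reed–Muller codes (see Yekhanin, 2012). It was suggested by the representation-theoretic codes of Efremenko (2012), and can also be viewed as a linear-algebraic version of the induced matchings of Ruzsa and Szemerédi (1978). Briët, Dvir and Gopi (2017) linked local decoding to failures of uniform convergence in a different setting. The upper bound combines the sampling argument of Dudley (1978) with cell counting as in Goldberg and Jerrum (1995).

Section 2 introduces the geometry and the risks. Section 3 states the rates, and Section 4 describes the construction behind the lower bounds. Section 5 applies it to depth-induced ranks. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Geometry of HPD matrices

Let $d\ge2$. Write $\mathcal M$ for the $d\times d$ HPD matrices and $\mathcal H$ for the Hermitian matrices, with inner product $\langle g,h\rangle=\operatorname{Tr}(gh)$ and Frobenius norm $\|\cdot\|$. For $x,y\in\mathcal M$, set
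$$L(y,x)=\operatorname{Log}(y^{-1/2}xy^{-1/2}),\qquad \delta(y,x)=\|L(y,x)\|,\qquad U(y,x)=\frac{L(y,x)}{\delta(y,x)},$$
with $U(y,y)=0$. Then $\delta$ is the affine-invariant distance. Let $\mathcal B_R$ be the closed ball of radius $R$ around the identity $I$. By congruence invariance, the choice of center is immaterial.

The exponential metric increasing property (Bhatia, 2007, Theorem 6.1.4) gives
$$\|L(y,x)-L(y,x')\|\le\delta(x,x').$$
Taking $x'=I$, we obtain
$$\|L(y,x)+\operatorname{Log}y\|\le R\qquad\text{for all }x\in\mathcal B_R,\ y\in\mathcal M.\tag{2.1}$$

### 2.2 Depth functions and uniform risks

For a probability measure $\nu$ on $\mathcal M$, let $F(\nu,y)=\int\delta(y,x)\,\nu(dx)$. The geodesic distance depth and the intrinsic spatial depth are
$$\operatorname{GDD}(\nu,y)=e^{-F(\nu,y)},\qquad \operatorname{SD}(\nu,y)=1-\Big\|\int U(y,x)\,\nu(dx)\Big\|.$$
The Riemannian gradient of $\delta(\cdot,x)$ at $y\ne x$ is $-y^{1/2}U(y,x)y^{1/2}$. Hence, if $\nu$ has bounded support and no atom at $y$, dominated convergence shows that $F(\nu,\cdot)$ is differentiable at $y$, with
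$$|\nabla F(\nu,y)|=1-\operatorname{SD}(\nu,y).\tag{2.2}$$

Given $n$ independent observations from $\nu$, with empirical measure $\nu_n$, define
$$\mathcal R_{\rm SD}(n,d)=\inf_{\hat D}\ \sup_{\nu}\ \mathbf E\sup_{y\in\mathcal M}|\hat D(y)-\operatorname{SD}(\nu,y)|,$$
$$\mathcal R_{\rm GDD}(n,d,R)=\inf_{\hat F}\ \sup_{\nu(\mathcal B_R)=1}\ \frac1R\,\mathbf E\sup_{y\in\mathcal M}|\hat F(y)-F(\nu,y)|.$$
The infima run over all estimators.

**Remark.** The second risk concerns $\log\operatorname{GDD}$. For dispersed data the depth itself is exponentially small everywhere, so an additive error says little about the ordering. Our upper bound transfers to the additive error of GDD. Our lower bound is not a statement about that error.

Throughout, $C$ denotes a positive absolute constant that may change between occurrences, and
$$\kappa=\exp\big(\sqrt{\log d}\big)=d^{o(1)},\qquad d_R=d\min(d,R^2).$$

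## 3 Uniform rates for the depth functions

### 3.1 Geodesic distance depth

**Theorem 3.1.** *For all sufficiently large $d$, all $R\ge16\log d$ and all $n\ge1$,*
$$\kappa^{-C}\min\Big(1,\sqrt{d_R/n}\Big)\le\mathcal R_{\rm GDD}(n,d,R)\le C(\log d)^{3/2}\min\Big(1,\sqrt{d_R/n}\Big).$$
*The estimator $F(\nu_n,\cdot)$ satisfies the upper bound for all $d\ge2$ and $R\ge1$.*

The effective dimension $d_R$ reaches the dimension $d^2$ of the manifold at $R=\sqrt d$. This is a moderate radius: it is the distance from $I$ of a matrix whose log-eigenvalues are all $\pm1$.

### 3.2 Intrinsic spatial depth

**Theorem 3.2.** *For all sufficiently large $d$ and all $n\ge1$,*
$$\kappa^{-C}\min\big(1,d/\sqrt n\big)\le\mathcal R_{\rm SD}(n,d)\le C\sqrt{\log d}\,\min\big(1,d/\sqrt n\big).$$
*The estimator $\operatorname{SD}(\nu_n,\cdot)$ satisfies the upper bound for all $d\ge2$, with no assumption on $\nu$. The lower bound already holds for distributions on $\mathcal B_{\sqrt d}$.*

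Both lower bounds use only distributions on real symmetric matrices. At a small cost in the exponent, the factor $\kappa^{-C}$ can be made polylogarithmic.

**Proposition 3.3.** *For each $\eta\in(0,1)$ there is $b>0$ such that, for all sufficiently large $d$, all $n\le d^{2-\eta}$ and all $R\ge\sqrt d\,(\log d)^b$, both risks are at least $(\log d)^{-b}$.*

Thus, for no $\eta>0$ does a sample size $d^{2-\eta}\operatorname{poly}(1/\varepsilon)$ guarantee uniform accuracy $\varepsilon$ for the intrinsic spatial depth.

### 3.3 Comparison with the Log-Euclidean metric

The following bound follows from standard Hilbert space arguments and is included for comparison.

**Proposition 3.4.** *Replace $\delta(y,x)$ by $\|\operatorname{Log}y-\operatorname{Log}x\|$ in the definition of $F$. Then $\mathbf E\sup_y|F(\nu_n,y)-F(\nu,y)|\le9R/\sqrt n$ for every $d$ and every $\nu$ on $\mathcal B_R$.*

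The two metrics have the same balls $\mathcal B_R$, so Theorem 3.1 and Proposition 3.4 concern the same class of distributions.

## 4 Construction of the least favorable distributions

### 4.1 Compression codes

**Definition 4.1.** *(Compression code)* An $(N,r,a,K)$-code consists of real matrices $P_j\in\mathbb R^{r\times a}$ and $Q_j\in\mathbb R^{a\times r}$ for $1\le j\le N$, and $B_S\in\mathbb R^{a\times a}$ for $S\subseteq\{1,\dots,N\}$. All have operator norm at most $K$, where $K\ge1$, and
$$P_jB_SQ_j=\mathbf 1_{\{j\in S\}}\,I_r.$$

The matrices $B_{\{j\}}$ are linearly independent, so $N\le a^2$. Reading single entries attains this bound with $r=1$. We need $r$ close to $a$.

If $P_j$ and $Q_j$ merely select rows and columns, as for induced matchings, the diagonals of the $N$ submatrices are disjoint. This forces $N\le a^2/r$, which is then about $a$. General linear maps allow almost $a^2$ bits.

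**Theorem 4.1.** *For all integers $p,k,q\ge1$ there is an $(N,r,a,K)$-code with*
$$N=\binom{k+p}{p}^2,\qquad r=\binom{q+p}{p},\qquad a=\binom{k+q+p+2}{p+2},$$
*and $\log K\le C(k+q)\log(k+q+p)$. These parameters satisfy*
$$\frac ar\le\Big(1+\frac kq\Big)^p\Big(1+\frac{k+q}{p+1}\Big)^2.\tag{4.1}$$

For $q=k=2^p$ and $p\to\infty$, this gives $N=r^2$ and $a=r^{1+o(1)}$. The matrix $B_S$ is a differential operator acting on polynomials, and each compression evaluates its symbol at one point.

### 4.2 From codes to depths

The next notion is a form of the fat shattering of Kearns and Schapire (1994).

**Definition 4.2.** *(Shattering)* Let $0<\gamma\le1$. Matrices $x_1,\dots,x_J\in\partial\mathcal B_R$ are $\gamma$-shattered if there are a number $c$ and matrices $y_S\in\partial\mathcal B_R$, for $S\subseteq\{1,\dots,J\}$, such that
$$\delta(y_S,x_i)\ge c+\gamma R\quad(i\in S),\qquad \delta(y_S,x_i)\le c-\gamma R\quad(i\notin S).$$

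At large scale, the distance between exponentials of projections measures the dimension of an intersection of subspaces. A code lets us switch many such dimensions independently between $0$ and $r$.

**Lemma 4.2.** *Suppose that an $(N,r,a,K)$-code exists, that $d\ge2a$, and that*
$$R\ge16\,\frac ar\,\sqrt a\,\log\big(3K^4\sqrt d\big).\tag{4.2}$$
*Then $\partial\mathcal B_R$ contains $\lfloor d/(2a)\rfloor N$ real matrices that are $\gamma$-shattered with $\gamma=r/(6a)$.*

**Example 4.1.** The scalars $P_1=Q_1=1$ and $B_S=\mathbf 1_{\{1\in S\}}$ form a $(1,1,1,1)$-code. For $d\ge9$ and $R\ge16\log d$, it yields $\lfloor d/2\rfloor$ matrices that are $\frac16$-shattered. This accounts for the factor $d$ in $d_R$. The other factor comes from Theorem 4.1.

**Theorem 4.3.** *For all sufficiently large $d$ and all $R\ge16\log d$, the sphere $\partial\mathcal B_R$ contains $J\ge\max(2,\kappa^{-C}d_R)$ real matrices that are $\kappa^{-C}$-shattered.*

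**Lemma 4.4.** *If $J\ge2$ matrices in $\partial\mathcal B_R$ are $\gamma$-shattered, then both risks are at least $\frac{\gamma}{500}\min(1,\sqrt{J/n})$, already for distributions on $\mathcal B_R$.*

For the spatial depth, this lemma must recover information about $F$ from the norm of its gradient. The principle that slopes stably determine convex functions is due to Daniilidis and Drusvyatskiy (2023). We give a direct argument for the case needed here.

## 5 Application: Depth-induced ranks

The obstruction also affects the ordering itself, and it cannot be avoided by selecting or reweighting the observations.

**Proposition 5.1.** *For all sufficiently large $d$ and all $R\ge16\log d$, there is a finitely supported $\nu$ on $\mathcal B_R$ with the following property. For every probability measure $\nu'$ carried by at most $\kappa^{-C}d_R$ points of its support, there are $y,y'\in\mathcal B_R$ with*
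$$\frac{\operatorname{GDD}(\nu,y)}{\operatorname{GDD}(\nu,y')}\ge\exp(\kappa^{-C}R),\qquad \frac{\operatorname{GDD}(\nu',y)}{\operatorname{GDD}(\nu',y')}\le\exp(-\kappa^{-C}R).$$

For $R=\sqrt d$, every sample of size up to $d^{2-o(1)}$ therefore misorders two matrices whose population depths differ by a factor of at least $\exp(d^{1/2-o(1)})$.

## 6 Concluding remarks

Uniform convergence of the two depths holds at rate $n^{-1/2}$, and Theorems 3.1 and 3.2 identify the power of $d$ in the best constant. These are worst-case results. They do not exclude better rates for particular models, or for ranking a fixed finite list of matrices.

Two questions remain open. We have not determined the rate for $R<16\log d$. Also, the factor $\kappa^{-C}$ matters when the accuracy is held fixed as $d$ grows. For a sufficiently small fixed accuracy, our results only place the sample size needed for the spatial depth between the orders $d$ and $d^2\log d$.

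## Appendix: Proofs

### A.1 Proof of Theorem 4.1

**Construction.** Put $\ell=k+q$. Using monomial bases, identify $\mathbb R^a$ with the polynomials of degree at most $\ell$ in $u,v,w_1,\dots,w_p$. Identify $\mathbb R^r$ with the polynomials of degree at most $q$ in $p$ variables.

For a polynomial $f(X,Y)=\sum_{|\alpha|,|\beta|\le k}f_{\alpha\beta}X^\alpha Y^\beta$ on $\mathbb R^p\times\mathbb R^p$, define
$$B_f=\sum_{\alpha,\beta}f_{\alpha\beta}\;u^{k-|\alpha|}w^\alpha\;\partial_v^{\,k-|\beta|}\partial_w^{\,\beta}.$$
Each term differentiates $k$ times and then multiplies by a monomial of degree $k$, so $B_f$ acts on $\mathbb R^a$.

Let $\Gamma=\{z\in\mathbb Z_{\ge0}^p:|z|\le k\}$, where $|z|=\sum z_i$. Index the $N$ bits by $j=(z,\xi)\in\Gamma\times\Gamma$. For each $j$, introduce linear coordinates $(u,\tilde v,\tilde w)$ by
$$\tilde w=w-zu,\qquad \tilde v=v+\xi\cdot\tilde w.$$
Set $Q_jg=\tilde v^{\,k}g(\tilde w)$. Let $P_jh$ be the coefficient of $u^k\tilde v^{\,0}$ when $h$ is written in these coordinates. It is a polynomial in $\tilde w$ of degree at most $q$.

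**Decoding.** In the new coordinates, $\partial_v=\partial_{\tilde v}$ and $\partial_{w_i}=\partial_{\tilde w_i}+\xi_i\partial_{\tilde v}$. Apply $\partial_v^{k-|\beta|}\partial_w^\beta$ to $\tilde v^kg(\tilde w)$. A term free of $\tilde v$ arises only if all $k$ derivatives fall on $\tilde v^k$, so the part free of $\tilde v$ is $k!\,\xi^\beta g(\tilde w)$.

The multiplier $u^{k-|\alpha|}(\tilde w+zu)^\alpha$ does not involve $\tilde v$, and its coefficient of $u^k$ is $z^\alpha$. Therefore
$$P_jB_fQ_j=k!\,f(z,\xi)\,I_r.$$

**Encoding.** For $z\in\Gamma$, consider the polynomial of degree $k$
$$e_z(X)=\binom{k-\sum_iX_i}{k-|z|}\prod_{i=1}^p\binom{X_i}{z_i}.$$
It equals $1$ at $z$. If it is nonzero at $z'\in\Gamma$, then $z'_i\ge z_i$ for all $i$ and $|z'|\le|z|$, so $z'=z$. We may therefore take $B_S=B_f$ with
$$f(X,Y)=\frac1{k!}\sum_{(z,\xi)\in S}e_z(X)e_\xi(Y).$$

**Norms.** The $\ell^1$ norm of the coefficients of a polynomial is submultiplicative. Each $e_z$ is a product of $k$ affine factors of norm at most $k+p$, and $N\le(k+p)^{2k}$. Each derivative has $\ell^1$ operator norm at most $\ell$. Hence $B_S$ has $\ell^1$ operator norm at most $(k+p)^{4k}\ell^k$.

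The coordinate change and its inverse use linear forms of norm at most $(k+1)^2$. So $P_j$ and $Q_j$ have $\ell^1$ operator norm at most $(k+1)^{2\ell}$. Passing to Euclidean operator norms costs at most a factor $\sqrt a$, and $a\le(\ell+p+2)^\ell$. This proves the bound on $K$.

Finally, (4.1) follows from
$$\frac ar=\Big(1+\frac{\ell}{p+1}\Big)\Big(1+\frac{\ell}{p+2}\Big)\prod_{i=1}^p\Big(1+\frac k{q+i}\Big).\qquad\square$$

### A.2 Proof of Lemma 4.2

**A distance formula.** Let $W,Y\subseteq\mathbb R^d$ be subspaces of dimension $a$, with orthogonal projections $\Pi_W,\Pi_Y$ and principal angles $\theta_1,\dots,\theta_a$. Put $t=R/\sqrt a$. The matrices $x=\operatorname{Exp}(t\Pi_W)$ and $y=\operatorname{Exp}(-t\Pi_Y)$ lie on $\partial\mathcal B_R$. We claim that
$$\delta(y,x)^2=2at^2+2\sum_{i=1}^as_i^2,\qquad\text{where }\sinh(s_i/2)=\cos\theta_i\,\sinh(t/2).\tag{A.1}$$

The principal vectors split $W+Y$ into mutually orthogonal pieces invariant under both projections: a line for each zero angle and a plane for each positive angle. On a line, $y^{-1}x$ has eigenvalue $e^{2t}$, and $s_i=t$. On a plane, it has determinant $e^{2t}$ and trace $2e^t+(e^t-1)^2\cos^2\theta_i$, so its eigenvalues are $e^{t\pm s_i}$. It is the identity on $(W+Y)^\perp$. Summing the squared log-eigenvalues proves (A.1).

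**The subspaces.** Let $m=\lfloor d/(2a)\rfloor$, and choose $m$ disjoint coordinate blocks $\mathbb R^a\oplus\mathbb R^a$ in $\mathbb R^d$. In block $b$, set
$$W_{b,j}=\operatorname{im}Q_j\oplus\ker P_j.$$
This has dimension $a$, since $P_j$ and $Q_j$ have rank $r$.

Write a set $S$ of pairs $(b,j)$ as $(S_1,\dots,S_m)$. Define $\Lambda:\mathbb R^d\to\mathbb R^a$ by
$$\Lambda\big((v_b,w_b)_{b\le m}\big)=\sum_b(w_b-B_{S_b}v_b),$$
ignoring unused coordinates. This map is onto and has norm at most $\sqrt{m(1+K^2)}\le K\sqrt d$. Put
$$Y_S=(\ker\Lambda)^\perp,\qquad x_{b,j}=\operatorname{Exp}(t\Pi_{W_{b,j}}),\qquad y_S=\operatorname{Exp}(-t\Pi_{Y_S}).$$

**Case $j\notin S_b$.** The vectors $(Q_jg,B_{S_b}Q_jg)$ in block $b$ form an $r$-dimensional subspace of $W_{b,j}\cap Y_S^\perp$. Hence at least $r$ of the $s_i$ vanish, and the others are at most $t$. By (A.1),
$$\delta(y_S,x_{b,j})\le2R\sqrt{1-\frac r{2a}}\le2R-\frac{Rr}{2a}.$$

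**Case $j\in S_b$.** Take $\zeta=(Q_jg,w)\in W_{b,j}$ and put $e=\Lambda\zeta=w-B_{S_b}Q_jg$. Then $P_je=-g$. It follows that $|Q_jg|\le K^2|e|$ and $|w|\le(1+K^3)|e|$. Thus
$$|\zeta|\le3K^3|e|\le K'\,|\Pi_{Y_S}\zeta|,\qquad K'=3K^4\sqrt d.$$
All cosines are therefore at least $1/K'$. Since $\sinh(A-\log K')\le\sinh(A)/K'$, we get $s_i\ge t-2\log K'$, which is nonnegative by (4.2). Now (A.1) gives $\delta^2\ge4a(t-\log K')^2$. Using (4.2) again,
$$\delta(y_S,x_{b,j})\ge2R-2\sqrt a\log K'\ge2R-\frac{Rr}{8a}.$$

The two bounds differ by $3Rr/(8a)\ge2\gamma R$. Take $c$ to be their midpoint. $\square$

### A.3 Proof of Theorem 4.3

Use Theorem 4.1 with $p=\lceil\sqrt{\log d}\rceil$ and $q=k$. Write $a_k$ for the resulting value of $a$, and note that $N=r^2$.

If $a_k\le d$, then $(k/p)^p\le r\le d$, so $k\le p\kappa\le\kappa^2$. Consequently
$$a/r\le2^p(k+1)^2\le\kappa^C,\qquad \log K\le\kappa^C.$$
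There is thus an absolute $C_1\ge1$ such that, for these $k$, the condition $R\ge\kappa^{C_1}\sqrt{a_k}$ implies (4.2). Set $A=\kappa^{-2C_1}\min(d,R^2)$, which is at most $d/2$.

If $a_1\le A$, take the largest $k$ with $a_k\le A$. Since $a_{k+1}\le2^{p+2}a_k$, we have $a=a_k\ge2^{-p-2}A$. Lemma 4.2 gives $\gamma\ge\kappa^{-C}$ and
$$J=\Big\lfloor\frac d{2a}\Big\rfloor r^2\ge\frac{da}4\Big(\frac ra\Big)^2\ge\kappa^{-C}d_R.$$

If $a_1=\binom{p+4}2>A$, then $\min(d,R^2)\le\kappa^C$, and Example 4.1 suffices. In both cases $J\ge2$ for large $d$. $\square$

### A.4 Proof of Lemma 4.4

**Separation of mean distances.** Let $\lambda_i$ be the law of $x_i^s$, with $s$ uniform on $[1-\gamma/2,1]$. It has no atoms and is supported in $\mathcal B_R$, within distance $\gamma R/2$ of $x_i$. Let $\lambda_0$ be the point mass at $I$. For a probability vector $\pi$, set
$$\nu_\pi=\tfrac23\lambda_0+\tfrac13\sum_{i=1}^J\pi_i\lambda_i.$$
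Given $\pi$ and $\pi'$, take $S=\{i:\pi_i>\pi_i'\}$. Then
$$F(\nu_\pi,y_S)-F(\nu_{\pi'},y_S)=\frac13\sum_i(\pi_i-\pi'_i)\big(F(\lambda_i,y_S)-c\big)\ge\frac{\gamma R}6\|\pi-\pi'\|_1.\tag{A.2}$$

**Separation of spatial depths.** The value $F(\nu_\pi,I)$ does not depend on $\pi$. Subtract it from $F(\nu_\pi,\cdot)$ and $F(\nu_{\pi'},\cdot)$ to obtain $G$ and $G'$. Both are differentiable away from $I$, with gradient norm at least $2/3-1/3=1/3$.

Let $\varepsilon=\sup_y|\operatorname{SD}(\nu_\pi,y)-\operatorname{SD}(\nu_{\pi'},y)|$, and fix $b>1+3\varepsilon$. Both $G$ and $G'$ differ from $\delta(I,\cdot)$ by bounded functions. So $G-bG'$ tends to $-\infty$ at infinity and attains its maximum.

At a maximizer other than $I$, we would have
$$|\nabla G|=b|\nabla G'|>|\nabla G'|+\varepsilon,$$
contradicting (2.2). The maximum is therefore $0$, and $G-G'\le(b-1)G'\le(b-1)\delta(I,\cdot)$. Evaluate at $y_S$ and let $b\downarrow1+3\varepsilon$. By (A.2),
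$$\varepsilon\ge\frac\gamma{18}\|\pi-\pi'\|_1.\tag{A.3}$$

**Assouad's argument.** Suppose first that $J$ is even, and put $\beta=\frac14\min(1,\sqrt{J/n})$. For $\tau\in\{\pm1\}^{J/2}$, let $\pi^\tau$ give masses $(1+\beta\tau_i)/J$ and $(1-\beta\tau_i)/J$ to the $i$-th pair of indices.

If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between $\pi^\tau$ and $\pi^{\tau'}$ is
$$\frac{2\beta}J\log\frac{1+\beta}{1-\beta}\le\frac{8\beta^2}J.$$
By data processing and Pinsker's inequality, the laws of the two samples are within total variation $2\beta\sqrt{n/J}\le1/2$. Under the uniform prior on $\tau$, every estimator $\hat\tau$ thus errs in at least $J/8$ coordinates on average.

Given an estimator of $F/R$ or of $\operatorname{SD}$, let $\hat\tau$ index the nearest candidate function in supremum norm. By (A.2), (A.3) and the triangle inequality, the loss is at least $\gamma\beta/(9J)$ times the number of wrong coordinates. The risk is therefore at least $\gamma\beta/72$. For odd $J$, discard one matrix, which costs at most a factor $\sqrt2$. $\square$

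### A.5 Proofs of the lower bounds and of Propositions 3.3 and 5.1

Theorem 4.3 and Lemma 4.4 give the lower bound in Theorem 3.1. Taking $R=\sqrt d$ gives the lower bound in Theorem 3.2.

**Proposition 3.3.** Fix an integer $e>2/\eta$. Take $k=p^e$ and $q=pk$, with $p$ maximal subject to $2a\le d$. As $d\to\infty$,
$$\log d\sim\log a\sim e\,p\log p,\qquad \log N\sim2(e-1)\,p\log p.$$
Hence $N\ge d^{2-\eta}$ and $p\le\log d$ for large $d$. By (4.1), $a/r\le3(k+1)^2$. Both $a/r$ and $\log K$ are thus bounded by powers of $\log d$ depending only on $\eta$. Lemmas 4.2 and 4.4 now give the claim.

**Proposition 5.1.** Let $\nu$ be uniform on the $\gamma$-shattered matrices of Theorem 4.3. Suppose $\nu'$ is carried by $\{x_i:i\in S\}$, with $|S|\le\gamma J/4$. Take $y=y_S$ and $y'=y_{S^c}$.

The difference $\delta(y,x_i)-\delta(y',x_i)$ lies in $[2\gamma R,2R]$ for $i\in S$, and is at most $-2\gamma R$ otherwise. Its $\nu'$-mean is at least $2\gamma R$. Its $\nu$-mean is at most $-2\gamma R+4R|S|/J\le-\gamma R$. $\square$

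### A.6 Proof of the upper bound in Theorem 3.2

For a class $\mathcal G$ of functions, its *entropy* $H(\tau)$ is the logarithm of its covering number by $L^2(P)$-balls of radius $\tau$, maximized over finitely supported probability measures $P$. After doubling $\tau$, the centers can be taken in any subclass being covered.

If $\mathcal G$ is real-valued and bounded by $\eta$, then (van der Vaart and Wellner, 1996, Theorem 2.14.1)
$$Z(\mathcal G):=\sqrt n\,\mathbf E\sup_{g\in\mathcal G}\Big|\int g\,d(\nu_n-\nu)\Big|\le C\int_0^\eta\sqrt{1+H(\tau)}\,d\tau.\tag{A.4}$$
Our classes are jointly Borel with Euclidean parameters, so the measurability condition of that theorem holds.

Define $T:\mathcal M\to\mathcal H\times\mathbb R$ by $T(I)=0$ and otherwise
$$T(A)=\Big(\frac{\operatorname{Log}A}{\|\operatorname{Log}A\|},\ \min(\|\operatorname{Log}A\|,10d)\Big).$$

**Lemma A.1.** *For $0<\varepsilon\le1$, there is a nonzero real polynomial $\Phi$ on $\mathcal H$, of degree at most $(d/\varepsilon)^C$ and vanishing on singular matrices, such that $T$ varies by at most $\varepsilon$ on each connected subset of $\mathcal M\cap\{\Phi\ne0\}$.*

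*Proof.* Let $M=\lceil10d^2/\varepsilon\rceil$. Write $\lambda_1,\dots,\lambda_d$ for the eigenvalues of $A$ and $\chi_A$ for its characteristic polynomial. Let $g$ range over the standard orthonormal basis of $\mathcal H$, and let $\sigma$ range over integers. Define $\Phi(A)$ as the product of all factors

1. $\lambda_i^M\lambda_l^M-\lambda_l^{M+\sigma}$, for $i\ne l$ and $|\sigma|\le M$;
2. $\lambda_i-e^{\sigma/M}$, for all $i$ and $|\sigma|\le M^2$;
3. $\langle g,\operatorname{adj}(\lambda_iI-A)\rangle-(\sigma/M)\chi_A'(\lambda_i)$, for all $i,g$ and $|\sigma|\le M$.

The product is symmetric in the $\lambda_i$, so it is a polynomial in $A$ of the stated degree. The first factors with $\sigma=0$ make it vanish on singular matrices.

For simple spectrum, a factor of the third type equals $\chi_A'(\lambda_i)(\langle g,E_i\rangle-\sigma/M)$, where $E_i$ is the eigenprojection. No $g$ is scalar, so $\langle g,E_i\rangle$ is a nonconstant analytic function of the unitary eigenvector matrix. Generic eigenvalues and eigenvectors therefore give $\Phi\ne0$.

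Consider a connected subset of $\mathcal M\cap\{\Phi\ne0\}$. By the first factors, the numbers $\log\lambda_i$ are nonzero and have distinct absolute values. The ordered eigenvalues and their projections are thus continuous. The index $l$ maximizing $|\log\lambda_l|$ is constant, as is the sign of $\log\lambda_l$.

Each ratio $\log\lambda_i/\log\lambda_l$ stays in an interval of length $1/M$. The vector of ratios has norm at least one, so the unit vector $\omega=(\log\lambda_i)_i/\|\operatorname{Log}A\|$ varies by at most $\sqrt d/M$. By the third factors, each $E_i$ varies by at most $d/M$. Hence the first component $\sum\omega_iE_i$ of $T$ varies by at most $2d^{3/2}/M$.

By the second factors, each $\log\lambda_i$, clipped to $[-M,M]$, varies by at most $1/M$. Clipping does not change the second component of $T$, which thus varies by at most $\sqrt d/M$. The total is at most $\varepsilon$. $\square$

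**Lemma A.2.** *For $1\le m\le d$ and $0<\varepsilon\le1$, the functions $x\mapsto T(y^{-1/2}xy^{-1/2})$ with $\operatorname{rank}\operatorname{Log}y\le m$ have entropy $H(\varepsilon)\le Cdm\log(d/\varepsilon)$.*

*Proof.* Let $y_1,\dots,y_N$, with $N\ge3$, give functions more than $\varepsilon$ apart in $L^2(P)$. Since $|T|\le11d$, each pair differs by more than $\varepsilon/2$ on a set of probability at least $\varepsilon^2/(700d^2)$. By random sampling and a union bound, there are $J\le C(d/\varepsilon)^2\log N$ points $x_j$ such that each pair differs by more than $\varepsilon/2$ at one of them.

Discard the at most $J$ matrices $y_l$ that equal some $x_j$. The remaining functions are continuous at every $x_j$. Take $\Phi$ from Lemma A.1 with $\varepsilon/2$. After a small perturbation of the $x_j$, the separation persists and all values $\Phi(y_l^{-1/2}x_jy_l^{-1/2})$ are nonzero.

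Each $y_l^{-1/2}$ has the form $b(\theta_l)$, where
$$b(\theta)=I+\sum_{i=1}^mt_iw_iw_i^*,\qquad \theta=(t_i,w_i)_{i\le m}\in(\mathbb R\times\mathbb C^d)^m.$$
The polynomial $\Psi(\theta)=\prod_j\Phi(b(\theta)x_jb(\theta))$ has degree at most $6J\deg\Phi$. Where $\Psi\ne0$, all matrices $b(\theta)x_jb(\theta)$ lie in $\mathcal M$. By Lemma A.1, the remaining $\theta_l$ lie in different components of $\{\Psi\ne0\}$.

The zero set of a polynomial of degree at most $D$ in $k$ real variables has at most $D(2D-1)^{k-1}$ components (Milnor, 1964). Apply this to $s\Psi(\theta)-1$, with one extra variable $s$. It bounds $N-J$ and yields
$$\log N\le Cdm\log\big((d/\varepsilon)\log N\big).$$
The inequality $A\log t\le t/2+A\log(2A)$, with $A=Cdm$ and $t=\log N$, now gives $\log N\le Cdm\log(d/\varepsilon)$. A maximal separated family is a cover. $\square$

Take $m=d$ and add a volumetric net of the unit ball of $\mathcal H$. For $0<\varepsilon\le1$, this shows that
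$$\{\langle h,U(y,\cdot)\rangle:\|h\|\le1,\ y\in\mathcal M\}\quad\text{has entropy}\quad H(\varepsilon)\le Cd^2\log(d/\varepsilon).\tag{A.5}$$
Since $|\operatorname{SD}(\nu_n,y)-\operatorname{SD}(\nu,y)|\le\|\int U(y,\cdot)\,d(\nu_n-\nu)\|$, (A.4) bounds the expected uniform error by $Cd\sqrt{(\log d)/n}$. The error is also at most $1$. $\square$

### A.7 Proof of the upper bound in Theorem 3.1

All functions in this subsection are restricted to $x\in\mathcal B_R$. We first show that small eigenvalues of $\operatorname{Log}y$ act almost as in flat space.

**Lemma A.3.** *Let $h\in\mathcal H$ commute with $y\in\mathcal M$. Put $y_s=y\operatorname{Exp}(sh)$ and $\varphi(s)=\delta(y_s,x)^2$. Then*
$$\varphi'(s)=-2\langle h,L(y_s,x)\rangle,\qquad 0\le\varphi''(s)-2\|h\|^2\le\tfrac23\|h\|_{\rm op}^2R^2.$$

*Proof.* The matrix $A=y_s^{-1/2}xy_s^{-1/2}$ satisfies $A'=-(hA+Ah)/2$. Work in an eigenbasis of $L=\operatorname{Log}A$, with eigenvalues $l_i$. The divided-difference formula for the derivative of the logarithm gives
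$$L'_{ij}=-h_{ij}\,\psi\big((l_i-l_j)/2\big),\qquad \psi(w)=w\coth w\in[1,\,1+w^2/3].$$
Thus $\varphi'=2\langle L,L'\rangle=-2\langle h,L\rangle$, and
$$0\le\varphi''-2\|h\|^2\le\tfrac16\|hL-Lh\|^2.$$
The commutator is unchanged when $L$ is replaced by $L+\operatorname{Log}y_s$. By (2.1), its norm is at most $2\|h\|_{\rm op}R$. $\square$

**Lemma A.4.** *For $1\le R\le s\le4\sqrt d$ and $0<\varepsilon\le1$, the class $\{\delta(y,\cdot)^2:y\in\mathcal B_s\}$ has entropy*
$$H(\varepsilon R^2)\le Cd\min(d,s^2/\varepsilon)\log(d/\varepsilon).$$

*Proof.* Split $\operatorname{Log}y=h_1+h_2$ spectrally, with $h_1$ carrying the eigenvalues of modulus greater than $\sqrt\varepsilon$. Then $h_1$ has rank at most $m=\min(d,\lfloor s^2/\varepsilon\rfloor)$. With $y_1=\operatorname{Exp}h_1$, Lemma A.3 and Taylor's formula give
$$\big|\delta(y,x)^2-\|L(y_1,x)-h_2\|^2\big|\le\varepsilon R^2/3.$$

Since $\delta(y_1,x)\le8\sqrt d$, the matrix $L(y_1,x)$ is the product of the two components of $T(y_1^{-1/2}xy_1^{-1/2})$. Apply Lemma A.2 at scale $\varepsilon/(Cd)$. It lets us replace $y_1$ by one of $\exp(Cdm\log(d/\varepsilon))$ matrices $\bar y\in\mathcal B_s$, at a further $L^2(P)$ cost of $\varepsilon R^2/3$.

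Fix $\bar y$, and put $V=L(\bar y,\cdot)+\operatorname{Log}\bar y$. By (2.1), $\|V\|\le R$. It remains to cover, at scale $\varepsilon R^2/3$, the functions
$$\|V\|^2-2\langle V,g\rangle+\|g\|^2,\qquad g=h_2+\operatorname{Log}\bar y,\quad\|g\|\le2s.$$
The constant term needs at most $Cd/\varepsilon$ values. If $s^2/\varepsilon\ge d$, a volumetric net for $g$ has entropy at most $Cd^2\log(d/\varepsilon)$, as required.

Otherwise $\varepsilon>1/d$. Let $P$ have masses $\pi_i$ at $x_i$, and let $\zeta_i$ be independent standard normal variables. The Gaussian process $g\mapsto\sum_i\sqrt{\pi_i}\,\zeta_i\langle V(x_i),g\rangle$ induces the $L^2(P)$ metric on the linear terms. Its expected supremum is at most $2sR$.

Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) bounds the log covering number at scale $\tau$ by $C(\mathbf E\sup)^2/\tau^2$. At scale $\varepsilon R^2/12$, this is at most $Cs^2/\varepsilon^2\le Cds^2/\varepsilon$. $\square$

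We now split the range of $y$ into three parts. For $\|h\|=1$, put $f_{h,s}(x)=\delta(\operatorname{Exp}(sh),x)-s$. Adding constants to functions does not change $Z$.

**Distant matrices.** By Lemma A.3, except for at most one $s$,
$$\partial_sf_{h,s}(x)=-1-\langle h,U(\operatorname{Exp}(sh),x)\rangle.$$
For $s>R$, (2.1) shows that the angle between $-h$ and $U$ is acute, with sine at most $R/s$. Hence $|\partial_sf_{h,s}|\le\eta(s)$, where $\eta(s)=2$ for $s\le R$ and $\eta(s)=R^2/s^2$ for $s>R$.

Apply (A.4) and (A.5) to these derivatives for each $s$, and integrate:
$$Z\{f_{h,s}-f_{h,s_0}:\|h\|=1,\ s\ge s_0\}\le Cd\int_{s_0}^\infty\eta(s)\sqrt{\log\frac{4d}{\eta(s)}}\,ds.\tag{A.6}$$
For $s_0=0$, this is at most $CRd\sqrt{\log d}$. The single function $f_{h,0}=\delta(I,\cdot)$ contributes at most $R$. This settles the case $R\ge\sqrt d$.

Assume now that $1\le R<\sqrt d$, and choose $s_0=2^jR\in[2\sqrt d,4\sqrt d)$. Then (A.6) is at most $CR^2\sqrt{d\log d}$.

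**Intermediate matrices.** Let $s\in\{2R,4R,\dots,s_0/2\}$. The functions $f_{h,s'}-f_{h,s}$, for $s\le s'\le2s$, are bounded by $R^2/s$. All distances involved are at least $s/2$, so any two satisfy $|\delta_1-\delta_2|\le|\delta_1^2-\delta_2^2|/s$.

Cover both distance terms by Lemma A.4, and discretize $s'-s$. The resulting entropy at scale $\varepsilon R^2/s$ is at most $C(ds^2/\varepsilon)\log(d/\varepsilon)$. By (A.4), this class has $Z\le CR^2\sqrt{d\log d}$. There are at most $C\log d$ values of $s$.

**Nearby matrices.** For $y\in\mathcal B_{2R}$, the distances are bounded by $3R$. Since $|\delta_1-\delta_2|^2\le|\delta_1^2-\delta_2^2|$, Lemma A.4 bounds their entropy at scale $\varepsilon R$ by $Cd\min(d,R^2/\varepsilon^2)\log(d/\varepsilon)$. Thus
$$Z\le CR\sqrt d\int_0^1\min\big(\sqrt d,R/\varepsilon\big)\sqrt{\log(d/\varepsilon)}\,d\varepsilon\le CR^2\sqrt d\,(\log d)^{3/2}.$$

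Summing the three parts and dividing by $R\sqrt n$ gives $C(\log d)^{3/2}\sqrt{d_R/n}$. Finally, $|F(\nu_n,y)-F(\nu,y)|\le2R$ always holds, which gives the truncation in the theorem. $\square$

### A.8 Proof of Proposition 3.4

Take matrix logarithms and rescale, so that the data lie in the unit ball of $\mathcal H$. For any Hilbert-valued $\phi$ with $\|\phi\|\le1$ on that ball, a variance calculation gives $\mathbf E\|\int\phi\,d(\nu_n-\nu)\|\le n^{-1/2}$.

By Schoenberg (1938), there is a map $\phi$ into a Hilbert space with $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=\|x-y\|$. Then
$$\|x-y\|=\|x\|+\|y\|-2\langle\phi(x),\phi(y)\rangle.$$
The range $\|y\|\le4$ therefore contributes at most $5/\sqrt n$.

For $\|y\|>4$, write $\|x-y\|=\|y\|(1+\langle\psi(x),\chi(y)\rangle)^{1/2}$, where
$$\psi(x)=\frac{(\|x\|^2,\,x)}{\sqrt2},\qquad \chi(y)=\frac{\sqrt2\,(1,\,-2y)}{\|y\|^2}.$$
Here $\|\psi\|\le1$ and $\|\chi(y)\|\le4/\|y\|<1$. Expand the square root. The constant term cancels, and the error is at most
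$$4\sum_{k\ge1}\Big|\binom{1/2}k\Big|\,\Big\|\int\psi^{\otimes k}\,d(\nu_n-\nu)\Big\|.$$
The absolute binomial coefficients sum to $1$, so this range contributes at most $4/\sqrt n$. $\square$
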